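# Least-squares cross-validation attains the optimal regret exponent against all sliding-window estimates of a smooth positive intensity

Claude

*Autonomous unpublished manuscript*

One realization of a Poisson process is observed on a region of volume $T$ in $\mathbb R^d$ and on a margin around it. The intensity has Hölder smoothness $s$, is bounded away from zero and infinity, and is otherwise arbitrary. It is proven that least-squares cross-validation, over a suitable finite set of rules, nearly attains the mean integrated square error of the best of all sliding-window estimators, linear or not. For windows of volume $o(\log T)$, the excess per unit volume is at most $T^{-\gamma+o(1)}$ with $\gamma=(2s+d)/(2s+2d)$. No estimator has a larger worst-case exponent. When the window volume exceeds a large multiple of $\log T$, no estimator has vanishing worst-case excess.

compound decision problem * Cox process * cross-validation * intensity function * metric entropy * minimax regret

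## 1. Introduction

Let $N$ be a Poisson process on $\mathbb R^d$ with intensity function $\lambda$. The kernel estimator of $\lambda$ is

$$\hat\lambda_h(x)=\sum_{X\in N}K_h(x-X).\tag{1.1}$$

Fix a window $W=[-w,w]^d$, and let $N_x=(N-x)\cap W$ be the pattern seen from $x$. If $K_h$ is supported in $W$, then (1.1) is a *sliding-window estimator*, that is,

$$\hat\lambda_f(x)=f(N_x)\tag{1.2}$$

for a measurable function $f$ of finite subsets of $W$. We call $f$ a *rule*. Every method that looks only through the window and treats all locations alike has this form. Examples are locally chosen bandwidths, local likelihood fits, and the posterior mean given $N_x$ under any stationary Cox model.

Brooks and Marron (1991) proved that the cross-validation method of Rudemo (1982) and Bowman (1984) asymptotically finds the best bandwidth in (1.1). This parallels the theorem of Stone (1984) for densities. In their model $\lambda=c\alpha$ on a fixed interval and $c\to\infty$, which amounts to observing many replicates of one curve. They set aside the limit in which the interval grows, because observations do not then accumulate near any point. Yet a single long record is often all that is available. Consistent estimation is then impossible in general, but the question behind bandwidth selection remains: how nearly can the data match the best smoother for the intensity at hand? We answer this question when every rule (1.2) is allowed to compete.

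For a long record from a stationary Cox process, Diggle (1985), Diggle and Marron (1988) and Zhang and Kou (2010) studied the choice of a bandwidth. Karr (1991, Chapter 7) considered approximating the nonlinear Bayes estimator from replicates of a Cox process with unknown law. Comparison with the best rule for a fixed unknown signal goes back to Robbins (1951) and, for windows, to Gilliland and Hannan (1969). In discrete time, Weissman et al. (2005) matched the best sliding-window rule for finite alphabets, and Sivaramakrishnan and Weissman (2008) treated real-valued signals.

For independent Poisson counts, the problem of Robbins (1956), sharp regret bounds were given by Polyanskiy and Wu (2021). The closest work to ours is that of Jana, Polyanskiy, Teh and Wu (2023). They minimize the finite-dimensional form of the cross-validation score, using $n$ independent vectors of $m$ counts. Their regret bound contains the factor $n^{-1}(\log n/\log\log n)^{m+1}$, so it allows only logarithmically many coordinates. To our knowledge, the optimal regret for unbinned point patterns from a single record has not been determined.

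We show that the optimal regret exponent is $(2s+d)/(2s+2d)$ for positive bounded intensities of smoothness $s$, and that cross-validation attains it. No replication, stationarity or mixing is assumed of $\lambda$. For two bounded derivatives on the line the exponent is $5/6$. In general it is the classical exponent $2s/(2s+d)$ with $s$ increased by $d/2$, so it exceeds $1/2$ for every $s>0$ in every dimension. The gain arises because sliding the window makes its law insensitive to perturbations with small Fourier coefficients, even if these perturbations are large in $L^2$. The matching lower bound uses interactions among arbitrarily many points.

Section 2 describes the model, and Section 3 states the results. The three theorems are proven in Sections 4, 5 and 6.

## 2. The single-record model

A *cell* is a cube $j+[0,1)^d$ with $j\in\mathbb Z^d$. Let $S$ be a union of $T\ge3$ cells, for example $S=[0,T)$ when $d=1$. Let $w\ge1$, and write $V=(2w)^d$ for the volume of $W$. The process is observed on $S+W$.

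Fix $s>0$, $R>0$ and $0\le a<b$, and let $s_0=\lceil s\rceil-1$. The class $\mathcal H=\mathcal H(s,R,a,b)$ consists of the functions $\lambda:\mathbb R^d\to[a,b]$ whose partial derivatives of orders $1,\dots,s_0$ are bounded by $R$, and whose derivatives of order $s_0$ are Hölder continuous with exponent $s-s_0$ and constant $R$.

For a rule $f$, define

$$\mathrm{ISE}(f)=\int_S[f(N_x)-\lambda(x)]^2\,dx,\qquad \mathrm{MISE}(f)=E\,\mathrm{ISE}(f).$$

The *regret* of an arbitrary estimator $\hat\lambda$ is

$$\mathrm{Reg}(\hat\lambda,\lambda)=\frac1T\Big[E\int_S(\hat\lambda-\lambda)^2-\inf_f\mathrm{MISE}(f)\Big].\tag{2.1}$$

The infimum is over all rules, so the competing rule may be chosen with full knowledge of $\lambda$.

The best rule is explicit. Let $\Pi$ be the law of a Poisson process on $W$ with constant intensity $\kappa>0$. For functions of patterns, $\|\cdot\|$ denotes the norm of $L^2(\Pi)$. The Poisson law on $W$ with intensity $\mu$ has $\Pi$-density

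$$L_\mu(\omega)=\exp\Big\{-\int_W(\mu-\kappa)\Big\}\prod_{y\in\omega}\frac{\mu(y)}{\kappa}.\tag{2.2}$$

Write $\lambda_x=\lambda(x+\cdot)$, and put

$$p_\lambda=\frac1T\int_S L_{\lambda_x}\,dx,\qquad q_\lambda=\frac1T\int_S\lambda(x)L_{\lambda_x}\,dx,\qquad f_\lambda=\frac{q_\lambda}{p_\lambda},\tag{2.3}$$

with $0/0=0$. The rule $f_\lambda$ takes values in $[0,b]$. Since $\mathrm{MISE}(f)=T\int(f^2p_\lambda-2fq_\lambda)\,d\Pi+\int_S\lambda^2$, it is optimal, and

$$\begin{aligned}\Delta(f)&:=\mathrm{MISE}(f)-\mathrm{MISE}(f_\lambda)\\&=T\int(f-f_\lambda)^2p_\lambda\,d\Pi=E\int_S(f-f_\lambda)^2(N_x)\,dx.\end{aligned}\tag{2.4}$$

## 3. Asymptotic optimality of the cross-validation rule

The least-squares cross-validation score of a rule is

$$\mathrm{CV}(f)=\int_S f(N_x)^2\,dx-2\sum_{X\in N\cap S}f(N_X\setminus\{0\}).\tag{3.1}$$

For kernel rules this is the score used by Brooks and Marron. For bounded measurable $g$ and a cell $Q$, Mecke's formula (Last and Penrose, 2017, Theorem 4.1) gives

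$$E\sum_{X\in N\cap Q}g(N_X\setminus\{0\})=E\int_Q g(N_x)\lambda(x)\,dx.\tag{3.2}$$

Hence $\mathrm{CV}(f)$ is exactly unbiased for $\mathrm{MISE}(f)-\int_S\lambda^2$, for every bounded rule. This property belongs to the intensity setting, where the number of points is Poisson.

Our candidates are the best rules for finitely many trial intensities. Set

$$\gamma=\frac{2s+d}{2s+2d},\qquad \gamma_0=\frac{2s+d}{2s+3d}.$$

If $a>0$, take $\kappa=a$ and $\varepsilon_T=T^{-\gamma/2}$. If $a=0$, take $\kappa=b$ and $\varepsilon_T=T^{-\gamma_0}$. Choose a maximal subset of $\mathcal H$ whose distinct members $\mu,\mu'$ satisfy

$$\|p_\mu-p_{\mu'}\|+\|q_\mu-q_{\mu'}\|>\varepsilon_T.\tag{3.3}$$

Let $\mathcal F_T$ be the corresponding set of rules $f_\mu$. It is finite by Lemma 2 below. Let $\hat f$ minimize $\mathrm{CV}$ over $\mathcal F_T$, and put $\hat\lambda_{\rm cv}(x)=\hat f(N_x)$. The same data are used to choose the rule and to apply it.

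The set $S$, the window and the intensity may vary with $T$, while $\mathcal H$ is fixed. We use the following assumptions.

(a) The intensity belongs to $\mathcal H$.

(b) The lower bound $a$ is positive.

(c) $V=o(\log T)$.

(d) For some $\delta_0>0$ and all large $T$, $\inf_f\mathrm{MISE}(f)\ge T^{1-\gamma+\delta_0}$.

Assumption (d) is needed only for the ratio statement (3.5). It excludes, for instance, a constant intensity, for which the best rule makes no error.

**Theorem 1.** *Under* (a) *and* (b)*, for every $\delta>0$ there is a constant $C$, depending only on $d$, $\mathcal H$ and $\delta$, such that*

$$\sup_{\lambda\in\mathcal H}\mathrm{Reg}(\hat\lambda_{\rm cv},\lambda)\le e^{CV}T^{-\gamma+\delta}.\tag{3.4}$$

*Thus the regret is at most $T^{-\gamma+o(1)}$ under* (c)*. If* (a)–(d) *hold, then, whatever the joint law of the processes for different $T$,*

$$\frac{\mathrm{ISE}(\hat f)}{\inf_f\mathrm{MISE}(f)}\to1\quad a.s.\quad\text{as }T\to\infty.\tag{3.5}$$

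*If $a=0$, these statements hold with $\gamma_0$ in place of $\gamma$, also in* (d).

The next two theorems apply to all estimators, even those that see $N$ on the whole of $\mathbb R^d$.

**Theorem 2.** *For every $\delta>0$ and all sufficiently large $T$, for every $S$ and every $w\ge1$,*

$$\inf_{\hat\lambda}\sup_{\lambda\in\mathcal H}\mathrm{Reg}(\hat\lambda,\lambda)\ge T^{-\gamma-\delta}.\tag{3.6}$$

*Consequently, under* (b) *and* (c)*, the minimax regret is $T^{-\gamma+o(1)}$.*

**Theorem 3.** *There are constants $C_1,c_1>0$, depending only on $d$ and $\mathcal H$, such that the left side of* (3.6) *is at least $c_1$ whenever $V\ge C_1\log T$ and $T$ is large.*

By (3.4), the regret tends to zero when $V$ is a small multiple of $\log T$. So $\log T$ is the exact order of the largest window volume against which one can compete.

Theorem 1 also applies to state estimation for a Cox process of unknown law. Let $N$ be directed by a stationary random field $\Lambda$ with paths in $\mathcal H$, where $a=0$ is allowed. If $w\to\infty$ and (c) holds, then

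$$\frac1T E\int_S(\hat\lambda_{\rm cv}-\Lambda)^2\to E\big(\Lambda(0)-E[\Lambda(0)\mid N]\big)^2.\tag{3.7}$$

The limit is the error of the optimal nonlinear smoother, which knows the law of $\Lambda$, so it is a lower bound for every estimator. For the upper bound, apply Theorem 1 given $\Lambda$, compare with the rule $E[\Lambda(0)\mid N_0=\cdot\,]$, and use martingale convergence as $w\to\infty$. Ergodicity is not required.

The set $\mathcal F_T$ depends on $s$, $R$ and $a$. In Section 4 we show that, under (c), a penalized score attains the same exponents without knowing them. We do not claim that either procedure can be computed efficiently. For $a=0$, the results place the optimal exponent between $\gamma_0$ and $\gamma$ but do not determine it.

## 4. Proof of Theorem 1

Below, $c$ and $C$ are positive constants that do not depend on $T$, $S$, $w$ or $\lambda$. Two lemmas are needed.

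**Lemma 1.** *There is a constant $C_0=C_0(d,b)$ with the following property. Let $B\ge C_0V\log T$, let $f$ be a rule with values in $[0,b]$, and let $D$ be either $\mathrm{CV}(f)-\mathrm{CV}(f_\lambda)$ or $\mathrm{ISE}(f)-\mathrm{ISE}(f_\lambda)$. Then*

$$E\exp\big\{\big(|D-\Delta(f)|-\tfrac12\Delta(f)\big)/B\big\}\le6.$$

Write $\mathcal N(\varepsilon,\mathcal E)$ for the least number of balls of radius $\varepsilon$ that cover a set $\mathcal E$. Let $\mathcal C\subset L^2(\Pi)$ be the convex hull of the functions

$$\int_{[0,1]^d}z(t)L_{\mu_t}\,dt,\qquad \mu\in\mathcal H,\quad z:[0,1]^d\to[0,1]\text{ measurable}.\tag{4.1}$$

**Lemma 2.** *For every $\eta>2d/(2s+d)$ there is a constant $C$ such that*

$$\log\mathcal N(\varepsilon,\mathcal C)\le e^{CV}\varepsilon^{-\eta},\qquad 0<\varepsilon\le1.$$

We first derive the theorem. Let $\mathcal F$ be a countable set of rules with values in $[0,b]$, and let $\ell(f)\ge0$ satisfy $\sum_f e^{-\ell(f)}\le1$. Suppose that $\hat f$ minimizes $\mathrm{CV}(f)+2B\ell(f)$ over $\mathcal F$. Define $U\ge0$ by

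$$e^{U/B}=1+\sum_{f}\sum_D e^{-\ell(f)}\exp\big\{\big(|D-\Delta(f)|-\tfrac12\Delta(f)\big)/B\big\},$$

where $D$ runs over its two meanings. By Lemma 1, $Ee^{U/B}\le13$. Hence $EU\le3B$ and $P(U>2B\log T)\le13T^{-2}$. For every $f\in\mathcal F$ and both meanings of $D$,

$$|D-\Delta(f)|\le\tfrac12\Delta(f)+B\ell(f)+U.$$

Comparing the penalized scores of $\hat f$ and $f$ gives

$$\tfrac12\Delta(\hat f)+B\ell(\hat f)\le\tfrac32\Delta(f)+3B\ell(f)+2U.$$

Therefore, for every $f\in\mathcal F$,

$$|\mathrm{ISE}(\hat f)-\mathrm{ISE}(f_\lambda)|\le5\Delta(f)+9B\ell(f)+7U.\tag{4.2}$$

Take $\mathcal F=\mathcal F_T$, $\ell\equiv\log\#\mathcal F_T$ and $B=C_0V\log T$. The penalty is constant, so $\hat f$ is the cross-validation rule.

By maximality in (3.3), some $f_\mu\in\mathcal F_T$ has $\|p_\lambda-p_\mu\|+\|q_\lambda-q_\mu\|\le\varepsilon_T$. The identity

$$(f_\lambda-f_\mu)p_\lambda=(q_\lambda-q_\mu)-f_\mu(p_\lambda-p_\mu)$$

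shows that $\|(f_\lambda-f_\mu)p_\lambda\|\le(1+b)\varepsilon_T$. If $a>0$, then $\kappa=a$ and $p_\lambda\ge e^{-bV}$ by (2.2). Thus (2.4) gives

$$\Delta(f_\mu)\le e^{CV}T\varepsilon_T^2=e^{CV}T^{1-\gamma}.\tag{4.3}$$

Splitting the integrals (2.3) into cells shows that $p_\mu$ and $q_\mu/b$ lie in $\mathcal C$ for every $\mu\in\mathcal H$. Hence $\#\mathcal F_T\le\mathcal N(\varepsilon_T/(2+2b),\mathcal C)^2$. Since $\gamma d/(2s+d)=1-\gamma$, Lemma 2 gives

$$\log\#\mathcal F_T\le e^{CV}T^{1-\gamma+\delta/2}.\tag{4.4}$$

If $a=0$, the bound $|f_\lambda-f_\mu|\le b$ gives $\Delta(f_\mu)\le b(1+b)T\varepsilon_T$. Also $2\gamma_0d/(2s+d)=1-\gamma_0$. So (4.3) and (4.4) then hold with $\gamma_0$. Taking expectations in (4.2) proves (3.4) in both cases.

Under (c) and (d), the Borel–Cantelli lemma shows that the right side of (4.2) is almost surely $o(\mathrm{MISE}(f_\lambda))$. At the end of the proof of Lemma 1 we show that $\mathrm{ISE}(f_\lambda)/\mathrm{MISE}(f_\lambda)\to1$ almost surely. This gives (3.5).

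To dispense with $s$, $R$ and $a$, enumerate the admissible rational triples $(s_i,R_i,a_i)$, $i\ge1$, and let $\mathcal F_{T,i}$ be their candidate sets. Use

$$\mathcal F=\bigcup_i\mathcal F_{T,i},\qquad \ell(f)=\min\{i+\log\#\mathcal F_{T,i}:f\in\mathcal F_{T,i}\},\qquad B=V(\log T)^2.$$

A minimizer exists, because $\mathrm{CV}$ is bounded below on $\mathcal F$ and the sublevel sets of $\ell$ are finite. The class $\mathcal H$ lies in a class with rational parameters, with $s_i$ arbitrarily near $s$ and with $a_i>0$ if $a>0$. Applying (4.2)–(4.4) to that class, for large $T$, gives the same exponents under (c).

**Proof of Lemma 1.** Put $g=f-f_\lambda$. Write $D=\sum_Q\xi_Q$ by splitting the integrals and sums according to the cell $Q$ that contains $x$ or $X$. By (3.2) and (2.4),

$$ED=\Delta(f)=\sum_Q\Delta_Q,\qquad \Delta_Q=E\int_Qg(N_x)^2\,dx.$$

Let $n_Q=\#(N\cap Q)$. For either meaning of $D$ we have $|\xi_Q|\le C(1+n_Q)$. The Cauchy–Schwarz inequality gives

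$$\xi_Q^2\le C(1+n_Q)\Big[\int_Qg(N_x)^2dx+\sum_{X\in N\cap Q}g(N_X\setminus\{0\})^2\Big].$$

By (3.2), the bracket has mean at most $(1+b)\Delta_Q$.

Let $|t|\le1/\log T$. On $\{n_Q\le\log T\}$ the factor $e^{|t\xi_Q|}$ is bounded. The indicator of the complementary event is at most $e^{n_Q}/T$, and $n_Q$ is Poisson with mean at most $b$. Hence

$$E\big[\xi_Q^2e^{|t\xi_Q|}\big]\le C(\Delta_Q\log T+T^{-1}).$$

Since $e^y\le1+y+y^2e^{|y|}$,

$$\log Ee^{t(\xi_Q-E\xi_Q)}\le Ct^2(\Delta_Q\log T+T^{-1}).$$

The variable $\xi_Q$ depends only on $N\cap(Q+W)$. Group the cells by their coordinates modulo $\lceil2w\rceil+1$. There are at most $2^dV$ groups, and the variables within a group are independent. Hölder's inequality across the groups gives

$$\log Ee^{t(D-\Delta(f))}\le CVt^2(\Delta(f)\log T+1),\qquad |t|\le(2^dV\log T)^{-1}.$$

For $t=\pm1/B$ and $C_0$ large, the right side is at most $\Delta(f)/(2B)+1$. Adding the bounds for the two signs proves the lemma, since $2e<6$.

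The contributions of the cells to $\mathrm{ISE}(f_\lambda)$ lie in $[0,b^2]$. With $m=\mathrm{MISE}(f_\lambda)$, the same argument therefore gives $\log Ee^{t(\mathrm{ISE}(f_\lambda)-m)}\le CVt^2m$ for $|t|\le(2^dV)^{-1}$. Consequently

$$P\big(|\mathrm{ISE}(f_\lambda)-m|>ym\big)\le2e^{-cy^2m/V},\qquad 0<y<1.$$

This is summable in $T$ under (c) and (d), as required above. □

**Proof of Lemma 2.** For an intensity $\mu$, put $u=(\mu-\kappa)/\sqrt\kappa$. A direct calculation from (2.2) gives $\int L_\mu L_{\mu'}\,d\Pi=\exp\int_Wuu'$. Hence

$$L_\mu\longmapsto\big(u^{\otimes k}/\sqrt{k!}\big)_{k\ge0}\tag{4.5}$$

extends to a linear isometry from the closed span of the $L_\mu$ into $\bigoplus_kL^2(W^k)$. This is the usual Fock space representation.

*Fourier coordinates.* Let $\mu\in\mathcal H$. Multiply $u$ by a smooth cutoff that equals one on $[-w-1,w+1]^d$, is supported in $(-w-2,w+2)^d$, and has derivatives bounded independently of $w$. Regard the product as a function on the torus of side $2w+4$. Let $\hat u(\nu)$, $\nu\in\Gamma=(2w+4)^{-1}\mathbb Z^d$, be its coefficients in the orthonormal Fourier basis.

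The differences of this function of order $\lceil s\rceil$ and step $h\le1$ are uniformly $O(h^s)$. Parseval's identity therefore bounds the sum of $|\hat u(\nu)|^2$ over $2^j\le|\nu|<2^{j+1}$ by $CV2^{-2js}$ for $j\ge0$. The sum over all $\nu$ is at most $CV$. Fix $0<s'<s$, and define

$$m(\nu)=(2+|\nu|)^{s'},\qquad v(\nu)=m(\nu)\hat u(\nu),\qquad \zeta(\nu)=\int_{[0,1]^d} z(t)e^{2\pi i\nu\cdot t}\,dt.$$

Then $\|\zeta\|_\infty\le1$, and $\|v\|_2,\|\zeta\|_2\le\rho$ with $\rho^2=CV$.

For tuples $\boldsymbol\nu=(\nu_1,\dots,\nu_k)\in\Gamma^k$, $k\ge0$, put

$$M(\boldsymbol\nu)=\prod_{i=1}^km(\nu_i),\qquad \Psi_{\zeta,v}(\boldsymbol\nu)=\frac{\zeta(\nu_1+\dots+\nu_k)}{\sqrt{k!}}\prod_{i=1}^kv(\nu_i).$$

Under (4.5), the $k$th component of (4.1) is the restriction to $W^k$ of the function with Fourier coefficients $\Psi_{\zeta,v}/M$. Restriction is a contraction. It therefore suffices to cover the convex hull of the arrays $\Psi_{\zeta,v}/M$ in $\ell^2$. These arrays are symmetric, and $\|\Psi_{\zeta,v}\|_2\le e^{\rho^2/2}$.

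*The effect of sliding.* For square summable sequences $\zeta,v_1,\dots,v_k$, summing over $\nu_1$ first gives

$$\sum_{\boldsymbol\nu\in\Gamma^k}|\zeta(\nu_1+\dots+\nu_k)|^2\prod_{i=1}^k|v_i(\nu_i)|^2\le\|v_1\|_\infty^2\,\|\zeta\|_2^2\prod_{i=2}^k\|v_i\|_2^2.$$

The supremum norm may equally be placed on any other $v_i$, or on $\zeta$. Change the $k+1$ factors of $\Psi$ one at a time, and use $\sum_k(k+1)^2\rho^{2k}/k!\le e^{4\rho^2}$. For sequences of $\ell^2$ norm at most $\rho$, we obtain

$$\|\Psi_{\zeta,v}-\Psi_{\zeta',v'}\|_2\le e^{2\rho^2}\max\{\|\zeta-\zeta'\|_\infty,\|v-v'\|_\infty\}.\tag{4.6}$$

Estimates of this kind are standard in additive combinatorics (Tao and Vu, 2006, Chapter 4). The rounding below is in the spirit of Frieze and Kannan (1999), and Boedihardjo (2024) proves a related bound for Gaussian tensors.

*Counting frequencies.* Fix $\theta>d/s'$, and let $n(y)$ be the number of unordered tuples, of any length, with $M\le y$. Since $m\ge2^{s'}$ and $\sum_{\nu\in\Gamma}m(\nu)^{-\theta}\le CV$,

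$$n(y)\le y^\theta\prod_{\nu\in\Gamma}\big(1-m(\nu)^{-\theta}\big)^{-1}\le e^{CV}y^\theta.\tag{4.7}$$

Let $M_1=\varepsilon^{-2/(\theta+2)}$ and $M_2=e^{\rho^2/2}/\varepsilon$. Split each array into its parts on $\{M\le M_1\}$, $\{M_1<M\le M_2\}$ and $\{M>M_2\}$.

The last part has norm at most $\varepsilon$. The first lies in a ball of radius $e^{\rho^2/2}$ in a real space of dimension $2n(M_1)$. Its log covering number at radius $\varepsilon$ is thus at most

$$2n(M_1)\log(3M_2).\tag{4.8}$$

Both statements remain true for convex combinations.

*The middle part.* For a bounded set $\mathcal E$ in a Euclidean space, let $\mathcal G(\mathcal E)=E\sup_{e\in\mathcal E}\langle g,e\rangle$, with $g$ standard normal. The inequalities of Sudakov and Dudley (Ledoux and Talagrand, 1991, Theorems 3.18 and 11.17) state that, with universal constants and for all $y>0$,

$$cy\sqrt{\log\mathcal N(y,\mathcal E)}\le\mathcal G(\mathcal E)\le C\int_0^\infty\sqrt{\log\mathcal N(t,\mathcal E)}\,dt.\tag{4.9}$$

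Let $\mathcal E$ be the set of arrays $\Psi_{\zeta,v}$ restricted to $\{M\le M_2\}$. These involve at most $n(M_2)$ coordinates of each of $\zeta$ and $v$, and the other coordinates may be set to zero. So $(\zeta,v)$ lies in a ball of radius $2\rho$ in $\mathbb R^n$, where $n=4n(M_2)$.

Round each real coordinate toward zero to a multiple of $t$. The resulting vector of integers has squared $\ell^2$ norm, and hence $\ell^1$ norm, at most $4\rho^2/t^2$. The number of possible results is therefore at most

$$\min\big\{(2n+1)^{4\rho^2/t^2},\ (1+4\rho/t)^n\big\},$$

and it is one for $t>2\rho$. By (4.6), this number bounds $\mathcal N(3e^{2\rho^2}t,\mathcal E)$. In Dudley's integral use the first bound for $t\ge\rho/n$ and the second for $t<\rho/n$. This yields

$$\mathcal G(\mathcal E)\le C\rho e^{2\rho^2}\log^{3/2}(2n+1)\le e^{CV}\log^{3/2}(2/\varepsilon).$$

Taking the convex hull does not change $\mathcal G$. On the middle part, division by $M$ shrinks distances by a factor of at least $M_1$. By Sudakov's inequality with $y=M_1\varepsilon$, the middle parts of the convex hull have log covering number, at radius $\varepsilon$, at most

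$$e^{CV}(M_1\varepsilon)^{-2}\log^3(2/\varepsilon).\tag{4.10}$$

Combining (4.7), (4.8) and (4.10), we cover the convex hull by balls of radius $3\varepsilon$ whose number has logarithm at most

$$e^{CV}\varepsilon^{-2\theta/(\theta+2)}\log^3(2/\varepsilon).$$

Doubling the radius allows the centres to be taken in the set. Finally, $2\theta/(\theta+2)\to2d/(2s+d)$ as $s'\uparrow s$ and $\theta\downarrow d/s$. Rescaling $\varepsilon$ proves the lemma. □

## 5. Proof of Theorem 2

Enlarging the window can only increase the regret, so we take $w=1$. We build random intensities in which unknown signs affect only the moments of order $k$ and higher. Related moment matching is used for multi-reference alignment by Bandeira, Niles-Weed and Rigollet (2019).

Fix integers $k\ge3$ and $J>k+d(k-1)/(2s)$. Put $r=1/(24J)$ and $\kappa=(a+b)/2$. Constants may now depend on $k$ and $J$, and distances in $\mathbb R^d$ are taken in the maximum norm.

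For a large integer $A$, consider the tuples $\nu=(\nu_1,\dots,\nu_k)$ with

$$r\nu_i\in\{iA+1,\dots,(i+1)A\}^d\quad(i<k),\qquad \nu_k=-(\nu_1+\dots+\nu_{k-1}).$$

There are $D=A^{d(k-1)}$ of them. Let $\sigma=(\sigma_\nu)\in\{-1,1\}^D$. A *mark* consists of a uniformly chosen tuple $\nu$ and independent phases $\phi_1,\dots,\phi_{k-1}$, uniform on $[0,2\pi)$. Set $\phi_k=-\sum_{i<k}\phi_i$. Take a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $[-r,r]^d$ and is supported in $(-2r,2r)^d$. The mark defines the function

$$\psi(x)=\chi(x)\Big[\sum_{i<k}\cos(2\pi\nu_i\cdot x+\phi_i)+\sigma_\nu\cos(2\pi\nu_k\cdot x+\phi_k)\Big].$$

Scatter *centres* by a unit rate Poisson process, with independent marks. As in Matérn's hard-core model, discard each centre that has another within distance $4r$. Then discard those outside $S+[-2,2]^d$. The cubes $y+(-2r,2r)^d$ around the retained centres are disjoint, and we call them *patches*. Define

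$$Z(x)=\sum_{y\text{ retained}}\psi_y(x-y),\qquad \Lambda=\kappa(1+\varepsilon Z),\qquad \varepsilon=c_0A^{-s},\qquad \tau^2=\frac{\varepsilon^{2k}}{D},$$

where $\psi_y$ is the function defined by the mark of $y$.

We have $|Z|\le k$, and the derivatives of $Z$ of order $j$ are $O(A^j)$. So $\Lambda\in\mathcal H$ always, if $c_0$ is small and $A$ is large. Given $\Lambda$, let $N$ be Poisson with intensity $\Lambda$. Write $E_\sigma$ for expectation in this model. The law of $(\Lambda(x),N_x)$ is the same for all $x\in S$, so

$$f_\sigma(\omega)=E_\sigma[\Lambda(x)\mid N_x=\omega]$$

is a single rule. In Steps 1 and 3 we translate $x$ to the origin.

Let $|\omega|$ be the number of points of $\omega$. On $W$ or on a patch, every density (2.2) arising here, and every mixture $L$ of them, satisfies

$$c\le L\le C\ \text{ on }\{|\omega|\le1/\varepsilon\},\qquad c2^{-|\omega|}\le L\le C2^{|\omega|}\ \text{ everywhere}.\tag{5.1}$$

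Moreover,

$$\int_{|\omega|>1/\varepsilon}8^{|\omega|}\,d\Pi\le Ce^{-1/\varepsilon}=o(\tau^2).\tag{5.2}$$

*Step 1: when $\sigma$ is known, points outside the window are of almost no use.* Put $F=E_\sigma[\Lambda(0)\mid N]$. We claim that

$$E_\sigma\big(F-f_\sigma(N_0)\big)^2\le C\varepsilon^{2J}=o(\tau^2).\tag{5.3}$$

Let $\mathcal O$ be the marked centres outside $[-\frac12,\frac12]^d$, before any are discarded. The value $Z(x)$ depends only on marked centres within $6r$ of $x$, so $\mathcal O$ determines $\Lambda$ outside $W$. Bayes' formula gives $E_\sigma[\Lambda(0)\mid N,\mathcal O]=G(1)$, where

$$G(t)=\frac{E'[\Lambda(0)e^{tH}]}{E'[e^{tH}]},\qquad H=\sum_{X\in N_0}\log(1+\varepsilon Z(X))-\kappa\varepsilon\int_WZ.$$

Here $E'$ averages over the prior law of the remaining marked centres, with $N_0$ and $\mathcal O$ fixed.

The derivative $G^{(j)}(t)$ is the joint cumulant of $\Lambda(0)$ and $j$ copies of $H$, under the law tilted by $e^{tH}$. Since $|H|\le C\varepsilon(1+|N_0|)$, we have

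$$|G^{(J)}(t)|\le C\varepsilon^J(1+|N_0|)^J.$$

At $t=0$, multilinearity expands $G^{(j)}(0)$ into cumulants of functions of $Z(0),Z(x_1),\dots,Z(x_j)$. A cumulant vanishes when its arguments split into two independent groups. Hence only sets $\{0,x_1,\dots,x_j\}$ connected by steps of length at most $12r$ contribute. For $j<J$, these terms involve only centres within $12r(J-1)+6r<\frac12$ of the origin, so they do not depend on $\mathcal O$.

By Taylor's theorem, $G(1)$ is therefore within $C\varepsilon^J$ in $L^2$ of a function of $N_0$. The best such function is $E_\sigma[G(1)\mid N_0]=f_\sigma(N_0)$. Conditioning on $N$ gives the inequality in (5.3), and $\varepsilon^{2J}=o(\tau^2)$ by the choice of $J$.

For any estimator with finite risk, it follows that

$$\begin{aligned}&E_\sigma(\hat\lambda(0)-\Lambda(0))^2-E_\sigma(f_\sigma(N_0)-\Lambda(0))^2\\&\qquad=E_\sigma(\hat\lambda(0)-F)^2-E_\sigma(f_\sigma(N_0)-F)^2\\&\qquad\ge\tfrac12E_\sigma(\hat\lambda(0)-f_\sigma(N_0))^2-o(\tau^2).\end{aligned}\tag{5.4}$$

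The remainder is uniform in $\sigma$, in the point of $S$, and in the estimator.

*Step 2: the signs are hard to learn.* Fix $\nu$. Expand $\psi(x_1)\cdots\psi(x_j)$ into complex exponentials and average over the phases. A term with phase $\sum_{i\le k}n_i\phi_i$ survives only if $n_1=\dots=n_k$. It depends on $\sigma_\nu$ only if $n_k$ is odd, which then requires $j\ge k$. For $j=k$, the part that depends on $\sigma_\nu$ is

$$2^{1-k}\sigma_\nu\,P_\nu(x_1,\dots,x_k)\prod_{i=1}^k\chi(x_i),\qquad P_\nu=\sum_{\beta}\cos\Big(2\pi\sum_{i=1}^k\nu_{\beta(i)}\cdot x_i\Big),\tag{5.5}$$

where $\beta$ runs over the permutations of $1,\dots,k$.

Let $h_{\nu,\pm}$ be the density of the pattern on one patch, given the tuple $\nu$ and its sign. Apply (4.5) on the patch. The components of order less than $k$ agree for the two signs, so

$$\|h_{\nu,+}-h_{\nu,-}\|^2\le4\sum_{j\ge k}\frac{(C\varepsilon^2)^j}{j!}\le C\varepsilon^{2k}.$$

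The density on a patch is $h_\sigma=D^{-1}\sum_\nu h_{\nu,\sigma_\nu}$. Let $\bar h$ be its average over all $\sigma$. By orthogonality of the signs, the average of $\|h_\sigma-\bar h\|^2$ is at most $C\tau^2$. Hence at least half of the sign vectors satisfy

$$\|h_\sigma-\bar h\|\le C\tau.\tag{5.6}$$

By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains a fraction at most $e^{-D/8}$ of all sign vectors. A greedy choice thus gives a set $\Sigma$ of at least $\frac12e^{D/8}$ vectors that satisfy (5.6) and differ pairwise in at least $D/4$ places.

For $\sigma\in\Sigma$, (5.1), (5.2) and (5.6) bound the Kullback–Leibler divergence of $h_\sigma$ from $\bar h$ by

$$\int(h_\sigma-\bar h)^2/\bar h\;d\Pi\le C\tau^2.$$

Given the positions of the centres, the patches are independent, and $N$ has intensity $\kappa$ elsewhere. The expected number of patches is at most $5^dT$. Compare the law of $N$ with the law obtained by using $\bar h$ on every patch. For $\sigma$ uniform on $\Sigma$, this bounds the mutual information by

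$$I(\sigma;N)\le CT\tau^2.\tag{5.7}$$

*Step 3: different signs require different rules.* On $W$, put

$$p_\sigma=E_\sigma L_\Lambda,\qquad \tilde q_\sigma=E_\sigma[(\Lambda(0)-\kappa)L_\Lambda]=(f_\sigma-\kappa)p_\sigma.$$

Let $\sigma\ne\sigma'$ belong to $\Sigma$. Only a bounded number of patches can meet $W$. Given the centres, their joint density is a product of translates of $h_\sigma$, each of bounded norm. Change these factors one at a time and use (5.6). Marginalizing to $W$ and averaging over the centres do not increase the bound, so

$$\|p_\sigma-p_{\sigma'}\|\le C\tau.\tag{5.8}$$

Under (4.5), the component of order $k-1$ of $\tilde q_\sigma$ is a positive constant times $\varepsilon^kE_\sigma[Z(x_1)\cdots Z(x_k)]$, with $x_1=0$. Given the centres, this expectation factorizes over patches. By Step 2, it depends on $\sigma$ only when all $k$ points lie in one patch. Since $\sum_i\nu_i=0$, the function $P_\nu$ is unchanged by a common shift of its arguments. The retained centres near the origin have intensity $e^{-(8r)^d}$. Hence (5.5) gives

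$$(E_\sigma-E_{\sigma'})\prod_{i=1}^kZ(x_i)=\frac{2^{1-k}e^{-(8r)^d}}{D}\Big[\int\prod_{i=1}^k\chi(x_i-y)\,dy\Big]\sum_\nu(\sigma_\nu-\sigma'_\nu)P_\nu(x_1,\dots,x_k).$$

For $x_2,\dots,x_k\in[0,r]^d$, the bracket is at least $r^d$.

Because $k\ge3$, the tuples $\pm(\nu_{\beta(1)},\dots,\nu_{\beta(k)})$ are distinct for different choices of $\nu$, $\beta$ and the sign. Each sums to zero, so they remain distinct after the first entry is deleted. The exponentials occurring in the functions $P_\nu(0,\cdot)$ are therefore orthogonal on $[0,r]^{d(k-1)}$. At least $D/4$ of the differences $\sigma_\nu-\sigma'_\nu$ are nonzero, so

$$\|\tilde q_\sigma-\tilde q_{\sigma'}\|^2\ge c\varepsilon^{2k}/D=c\tau^2.\tag{5.9}$$

Now

$$(f_\sigma-f_{\sigma'})p_\sigma=(\tilde q_\sigma-\tilde q_{\sigma'})-(f_{\sigma'}-\kappa)(p_\sigma-p_{\sigma'}),$$

and $|f_{\sigma'}-\kappa|\le C\varepsilon$. By (5.8) and (5.9), the left side has norm at least $c\tau$ for large $A$. Let $\|\cdot\|_*$ be the $L^2$ norm for $\Pi$ restricted to $\{|\omega|\le1/\varepsilon\}$. From (5.1) and (5.2) we conclude that

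$$\|f_\sigma-f_{\sigma'}\|_*\ge c\tau.\tag{5.10}$$

*Step 4: conclusion.* Fix $x\in S$. Let $\tilde f(\omega)$ be the value that $\hat\lambda(x)$ takes when the points of $N$ in $x+W$ are replaced by $x+\omega$. Thus $\tilde f$ is a random function determined by the points outside $x+W$. Given these points and $\Lambda$, the pattern $N_x$ has density $L_{\Lambda_x}$. By (5.1),

$$E_\sigma\big(\hat\lambda(x)-f_\sigma(N_x)\big)^2\ge c\,E_\sigma\|\tilde f-f_\sigma\|_*^2.\tag{5.11}$$

Choose $A=\lceil C_2T^{1/(2sk+2d(k-1))}\rceil$, with $C_2$ so large that the right side of (5.7) is at most $D/32$. Fano's inequality states that any guess of $\sigma$ from $N$ errs with probability at least $1-(I(\sigma;N)+\log2)/\log\#\Sigma$. This is at least $\frac12$ for large $T$. Apply it to the guess that minimizes $\|\tilde f-f_\sigma\|_*$. By (5.10), the average of the right side of (5.11) over $\Sigma$ is at least $c\tau^2$.

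For every realization of $\Lambda$, the rule $f_\sigma$ is among those competing in (2.1). Integrating (5.4) over $S$ and averaging over $\Sigma$ therefore gives

$$\sup_{\lambda\in\mathcal H}\mathrm{Reg}(\hat\lambda,\lambda)\ge c\tau^2\ge cT^{-\gamma_k},\qquad \gamma_k=\frac{2sk+d(k-1)}{2sk+2d(k-1)}.$$

Since $\gamma_k\downarrow\gamma$ as $k\to\infty$, this proves (3.6). □

## 6. Proof of Theorem 3

The idea is that a large window lets a rule that knows $\lambda$ recognize its own location. By shrinking the window, we may assume that $V=C_1\log T$. Let

$$\Lambda(x)=\kappa+\sum_{j\in\mathbb Z^d}\sigma_j\psi(x-j),$$

where $\kappa=(a+b)/2$ and the $\sigma_j$ are independent fair signs. Here $\psi\ne0$ is smooth, supported in $(0,1)^d$, and so small that $\Lambda\in\mathcal H$ and $\Lambda\ge\kappa/2$.

Only the points in cell $j$ carry information about $\sigma_j$, and their two possible laws are equivalent. So every estimator has expected integrated square error at least $c_2T$, for some $c_2>0$. Choose $\delta>0$ such that $|\Lambda(x)-\Lambda(y)|^2\le c_2/2$ whenever $|x-y|\le2\delta$.

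For $|y-y'|\ge\delta$, let $Y=\int_W(\Lambda_y-\Lambda_{y'})^2$. Each unit cube in $W$ contributes $\int[\psi(y+t)-\psi(y'+t)]^2dt\ge c$ to $EY$, so $EY\ge cV$. The variable $Y$ depends on at most $CV$ signs, and each changes it by at most $C$. The bounded differences inequality gives $P(Y<\frac12EY)\le e^{-cV}$. Also,

$$\int\sqrt{L_{\Lambda_y}L_{\Lambda_{y'}}}\,d\Pi=\exp\Big\{-\tfrac12\int_W\big(\sqrt{\Lambda_y}-\sqrt{\Lambda_{y'}}\big)^2\Big\}\le e^{-Y/(8b)}.$$

It follows that $P\big(L_{\Lambda_{y'}}(N_y)\ge L_{\Lambda_y}(N_y)\big)\le2e^{-cV}$, where $c$ does not depend on $C_1$.

The grid $S\cap T^{-1}\mathbb Z^d$ has $T^{d+1}$ points. Given $\Lambda$, let $\hat y(\omega)$ maximize $L_{\Lambda_y}(\omega)$ over the grid, and consider the rule $f(\omega)=\Lambda(\hat y(\omega))$. If $C_1$ is large, then for every grid point $y$,

$$P(|\hat y(N_y)-y|\ge\delta)\le2T^{d+1}e^{-cV}\to0.$$

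Each $x\in S$ is within $1/T$ of a grid point $y$. Given $\Lambda$, the laws of $N_x$ and $N_y$ differ in total variation by at most $CVT^{-\min(s,1)}\to0$. Hence $|\hat y(N_x)-x|\le2\delta$ with probability tending to one, uniformly in $x\in S$.

The expected value of $\mathrm{MISE}(f)$ is therefore at most $(c_2/2+o(1))T$. The theorem follows with $c_1=c_2/4$. □
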